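# Optimal Linear Reuse of Zeroth-Order Gradient Estimates on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum and window averaging try to speed up zeroth-order optimisation by reusing old gradient estimates. We determine how much this can achieve on finite sums of quadratics with a common Hessian whose $j$-th largest eigenvalue lies in $[\alpha,L_j]$, where $\kappa=L_1/\alpha\ge2$. We consider all *linear methods*. These combine Gaussian central-difference estimates with scalar weights that may be signed, time-varying or random, but may not depend on the observations.

Let $d$ be the dimension, $b$ the batch size, $p$ the number of fresh directions per sample and $\sigma^2$ the variance bound on the component gradients. The optimal worst-case number of steps needed to reduce the expected squared gradient norm from $G$ to $\epsilon\le G/2$ is, up to absolute constants,

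$$\Big(\sqrt\kappa+\frac{\Phi}{bp}\Big)\log\frac G\epsilon+\frac{\sigma^2}{b\epsilon}\Big(1+\frac dp\Big),\qquad \Phi=\Big(\sum_{j=1}^d\frac{(L_j/\alpha)^{1/4}}{\sqrt j}\Big)^2 .$$

The quantity $\Phi$ can exceed the natural candidate $\sum_j\sqrt{L_j/\alpha}$ by a factor of order $\log d$, and no schedule of weights removes this factor. Restarted aggregated momentum with $1+\lfloor\log_4\kappa\rfloor$ buffers attains the bound.

**Keywords:** zeroth-order optimisation, momentum, lower bounds, Hessian spectrum, variance reduction

## Introduction

A two-point gradient estimate carries information about one direction only, so it is tempting to keep old estimates. Ajalloeian (2019) proves an $\mathcal O(d/T)$ rate for zeroth-order SGD and then proposes two ways of weighting past estimates: exponentially, through momentum, and uniformly, over a window. Both help in the experiments of that thesis. It leaves open whether such reuse can provably improve the factor $d$, and it measures empirically how many function values one gradient is worth.

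We ask for the best weighting of all. On quadratics with prescribed eigenvalue bounds, and for scalar weights chosen independently of the observations, we answer this up to absolute constants. If the bounds $L_j$ are all equal, the factor $d$ cannot be improved. If they decay, it can be reduced, sometimes to a constant. Without sampling noise, one gradient is worth $\Theta(\Phi/\sqrt\kappa)$ function values.

The main contribution is the lower bound. A time-varying method has no transfer function, and its intermediate iterates may be arbitrarily large, so the usual stability analysis does not apply. We instead feed the output of the method back into its starting point. This produces a matrix whose eigenvalues encode the roots of a polynomial. The noise of the oracle keeps these roots away from $[\alpha,L_1]$, while fast convergence requires them to be close to it.

Chapter 1 gives the definitions and the main theorem. Chapter 2 reviews earlier work and proves the lower bound. Chapter 3 presents the matching algorithm and discusses consequences. Appendix A states three standard facts, and Appendix B examines a published rate that is faster than ours.

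# Chapter 1. Setting and Main Result

## 1.1 Notations and definitions

Fix $L_1\ge\dots\ge L_d\ge\alpha>0$ with $\kappa=L_1/\alpha\ge2$, a number $\sigma\ge0$, and integers $b,p\ge1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1** (instances). *An instance is a finite sum $f=\frac1n\sum_{i=1}^nf_i$, with any $n$, where*

$$f_i(x)=\tfrac12(x-x^*)^\top H(x-x^*)+\langle\zeta_i,x\rangle,\qquad \mathbb E_i\zeta_i=0,\qquad\mathbb E_i\|\zeta_i\|^2\le\sigma^2 .$$

*The matrix $H$ is symmetric and its $j$-th largest eigenvalue lies in $[\alpha,L_j]$. The instance is non-stochastic if every $\zeta_i$ is zero.*

**Definition 2** (oracle). *At $x$, the oracle draws $b$ independent uniform indices. For each of them it draws $p$ independent directions $u\sim\mathcal N(0,I)$. It returns the average $g(x)$ of the $bp$ vectors*

$$\frac{f_i(x+\mu u)-f_i(x-\mu u)}{2\mu}\,u=\langle\nabla f_i(x),u\rangle u .$$

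*Different calls use independent randomness.*

This is Option II of Ajalloeian (2019), with central differences. Remark 4 treats forward differences.

**Definition 3** (linear method). *An $N$-step linear method obtains $g_s=g(x_s)$ for $0\le s<N$, where*

$$x_t=x_0-\sum_{s<t}K_{ts}\,g_s\qquad(1\le t\le N),\tag{1.1}$$

*and outputs $x_N$. The real weights $K_{ts}$ may depend on all the parameters of the class and on the target accuracy, but not on the instance or on $x_0$. They may be random, independently of the oracle.*

This covers all step size schedules, iterate averaging, scheduled restarts and any number of momentum buffers. In particular, it covers the momentum and window methods of the thesis. It does not cover preconditioning, weights computed from observed values, or schemes that reuse a direction or a function value.

## 1.2 Main result

Write

$$q=bp,\qquad \Phi=\Big(\sum_{j=1}^d\frac{(L_j/\alpha)^{1/4}}{\sqrt j}\Big)^2,\qquad R=\sqrt\kappa+\frac\Phi q,\qquad V=\frac{\sigma^2}b\Big(1+\frac{d+1}p\Big).$$

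Let $N^*(G,\epsilon)$ be the least $N$ for which some $N$-step linear method guarantees $\mathbb E\|\nabla f(x_N)\|^2\le\epsilon$ on every instance and from every $x_0$ with $\|\nabla f(x_0)\|^2\le G$.

**Theorem 1.** *In the setting of Section 1.1, for all $0<\epsilon\le G/2$,*

$$c\Big(R\log\frac G\epsilon+\frac V\epsilon\Big)\le N^*(G,\epsilon)\le C\Big(R\log\frac G\epsilon+\frac V\epsilon\Big).\tag{1.2}$$

Dividing $f$ by $\alpha$ leaves $R$, $G/\epsilon$ and $V/\epsilon$ unchanged. We therefore take $\alpha=1$ in the lemmas and proofs of Chapters 2 and 3.

# Chapter 2. Lower Bound for Linear Methods

Section 2.2 computes the second moments of a linear method. Section 2.3 states the lower bound and proves three lemmas, which are combined in Section 2.4.

## 2.1 Related work

Nesterov and Spokoiny (2017) accelerate the Gaussian two-point method to $\mathcal O(d\sqrt\kappa\log\frac1\epsilon)$ function values. For quadratics, Yue et al. (2023) show that the plain method needs $\mathcal O(\frac{\operatorname{tr}H}\alpha\log\frac1\epsilon)$ values, and they note that the accelerated one can be tuned to need $\tilde{\mathcal O}(\sqrt{d\operatorname{tr}H/\alpha})$. They also state a rate governed by $\operatorname{tr}H^{1/2}/\sqrt\alpha$ for a single momentum buffer. Appendix B shows that this last statement fails for their algorithm. Accelerated coordinate descent has a rate governed by $\sum_j\sqrt{H_{jj}/\alpha}$ (Allen-Zhu et al. (2016); Nesterov and Stich (2017)), which depends on the basis.

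Song et al. (2026) find the exact mean-square stability thresholds of zeroth-order gradient descent and heavy ball. For stochastic least squares, Kidambi et al. (2018) and Morwani et al. (2026) prove lower bounds for methods with one buffer and constant parameters. Arjevani and Shamir (2016) treat time-varying first-order methods through polynomials. In our problem, the degree of the polynomial gives only the term $\sqrt\kappa$.

For unrestricted algorithms, Dorn et al. (2026) prove that $\Omega(d\min\{d,\sqrt\kappa\})$ exact values are needed on quadratics at high accuracy. Wu et al. (2026) study general smooth strongly convex functions. Our bound concerns fewer algorithms, but it is tight for every sequence of eigenvalue bounds and every accuracy. Some restriction is necessary for a bound of this form, because $\mathcal O(d^2)$ exact values identify a quadratic.

The closest ideas are those of Yarotsky (2025). He represents stationary methods with memory by contours in the complex plane, and accelerates SGD on power-law spectra by balancing a corner angle against noise. Our roots play the role of his contour for a non-stationary method. The trade-off is also related to the gain–phase relation of Bode (1945). Expansions like Lemma 3 are standard (Paquette and Paquette (2021); Yarotsky and Velikanov (2024)). The factor $1+d/p$ in the statistical term is familiar from Duchi et al. (2015). To our knowledge, the term $\Phi$ is new both as a lower and as an upper bound.

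## 2.2 Second moments

We work in an eigenbasis of $H$, with eigenvalues $\lambda_j$. Throughout Sections 2.2 and 2.3, unless stated otherwise, the weights are deterministic. Put

$$y_t=\nabla f(x_t),\qquad \xi_t=g_t-y_t,\qquad v_t=\mathbb E\|y_t\|^2,\qquad \sigma_j^2=\mathbb E_i\zeta_{i,j}^2,\qquad\bar\sigma^2=\sum_j\sigma_j^2 .$$

**Lemma 2.** *The $\xi_t$ are martingale differences, and*

$$\mathbb E\xi_{t,j}^2=\frac{v_t+\mathbb Ey_{t,j}^2+\bar\sigma^2+\sigma_j^2}{q}+\frac{\sigma_j^2}b.\tag{2.1}$$

*In particular $\mathbb E\|\xi_t\|^2\le(d+1)v_t/q+V$, with equality if $\bar\sigma=\sigma$.*

*Proof.* For a fixed vector $a$, the variable $\langle a,u\rangle u_j$ has mean $a_j$ and variance $\|a\|^2+a_j^2$. Apply this to $a=y_t+\zeta_i$ and average over the $p$ directions. Then add the variance $\sigma_j^2$ due to the index, and divide by $b$. ∎

Let $K=(K_{ts})_{0\le s,t<N}$, a strictly lower triangular matrix, and let $h=(K_{Ns})_{s<N}$. Define polynomials in $\lambda$ by

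$$(T_{ts})_{s,t<N}=I-(I+\lambda K)^{-1},\qquad (T_{Ns})_{s<N}=\lambda h^\top(I+\lambda K)^{-1},\qquad P_t=1-\sum_{s<t}T_{ts}.$$

Then $(P_t)_{t<N}=(I+\lambda K)^{-1}\mathbf 1$. The polynomial $P_N$ has degree at most $N$, and $P_N(0)=1$.

**Lemma 3.** *For $0\le t\le N$,*

$$y_{t,j}=P_t(\lambda_j)y_{0,j}-\sum_{s<t}T_{ts}(\lambda_j)\xi_{s,j},\qquad
\mathbb Ey_{t,j}^2=P_t(\lambda_j)^2y_{0,j}^2+\sum_{s<t}T_{ts}(\lambda_j)^2\,\mathbb E\xi_{s,j}^2 .\tag{2.2}$$

*If $y_0\ne0$, then $v_t>0$ for all $t$.*

*Proof.* By (1.1), $y_{t,j}=y_{0,j}-\lambda_j\sum_sK_{ts}g_{s,j}$. Adding $\xi_{t,j}$ gives $(I+\lambda_jK)g_{\cdot,j}=y_{0,j}\mathbf 1+\xi_{\cdot,j}$, and the first identity follows. The second follows from the orthogonality of martingale differences.

Suppose that $t$ is the first index with $v_t=0$. Since $\mathbb E\xi_{s,j}^2\ge v_s/q>0$ for $s<t$, all $T_{ts}(\lambda_j)$ vanish. Then $P_t(\lambda_j)=1$ for all $j$, so $v_t=v_0>0$, a contradiction. ∎

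**Remark 4.** A forward difference adds $\frac\mu2(u^\top Hu)u$ to each estimate. This term is odd in $u$, while the rest is even. It therefore only adds a nonnegative constant to (2.1). The recursion (2.1)–(2.2) has nonnegative coefficients, so no $\mathbb Ey_{t,j}^2$ decreases. Hence our lower bounds also hold for forward differences with any $\mu>0$.

## 2.3 The lower bound and three lemmas

**Theorem 5.** *Let $\mathcal E(x)$ be one of $\|\nabla f(x)\|^2$, $f(x)-f^*$ and $\|x-x^*\|^2$, and let $0<\epsilon<1$. Suppose that an $N$-step linear method, possibly with random weights, satisfies $\mathbb E\,\mathcal E(x_N)\le\epsilon\,\mathcal E(x_0)$ on every non-stochastic instance and for every $x_0$. Then $N\ge cR\log(1/\epsilon)$.*

The proof is in Section 2.4. The first lemma handles the isotropic case.

**Lemma 6.** *Let $H=I$ and $y_0\neq0$. If $\bar\sigma=0$, then $v_N\ge v_0e^{-qN/d}$. If $\bar\sigma=\sigma>0$, then $v_N\ge(1/v_0+N/V)^{-1}$.*

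*Proof.* Since $P_t+\sum_sT_{ts}=1$, the Cauchy–Schwarz inequality and (2.2) give

$$\frac1{v_t}\le\frac1{v_0}+\sum_{s<t}\frac1{\mathbb E\|\xi_s\|^2}.$$

In the first case $\mathbb E\|\xi_s\|^2=(d+1)v_s/q$, and induction gives $1/v_t\le(1+\frac q{d+1})^t/v_0$. In the second case $\mathbb E\|\xi_s\|^2\ge V$. ∎

For a polynomial $Q$ with no root in $[1,\kappa]$, define

$$F_Q(\Lambda)=\max_{1\le\lambda\le\Lambda}\ \sum_{z}\frac{\lambda^2}{|\lambda-z|^2}\qquad(1\le\Lambda\le\kappa).$$

Sums over $z$ run over the complex roots of $Q$, with multiplicity. The second lemma says that the noise repels these roots. It assumes nothing about the intermediate iterates.

**Lemma 7.** *Let $\theta>0$. Suppose that on non-stochastic instances*

$$v_N\le\theta^2\quad\text{whenever}\quad y_0=\mathbf 1,\quad H=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\quad \lambda_j\in[1,L_j].\tag{2.3}$$

*Then $Q=(P_N+3\theta)/(1+3\theta)$ takes values in $[\frac{2\theta}{1+3\theta},\frac{4\theta}{1+3\theta}]$ on $[1,\kappa]$, and*

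$$\sum_{j=1}^dF_Q(L_j)\le2qN.\tag{2.4}$$

*Proof.* All the matrices in (2.3) are admissible, because at most $j-1$ of their eigenvalues exceed $L_j$. From (2.2) and $\mathbb E\xi_{s,j}^2\ge v_s/q$ we obtain

$$v_t\ge\sum_jP_t(\lambda_j)^2+\frac1q\sum_{j,s}T_{ts}(\lambda_j)^2v_s.\tag{2.5}$$

Taking $t=N$ and varying $\lambda_1$ shows that $|P_N|\le\theta$ on $[1,\kappa]$. This gives the range of $Q$. The case $t=N$ also shows that

$$\sum_sT_{Ns}(\lambda_j)^2v_s\le q\theta^2\quad\text{for each }j.\tag{2.6}$$

We now feed the output back by a rank-one change of $K$. Let $\tilde K=K-\mathbf 1h^\top/(1+3\theta)$. Since $\det(I+\lambda K)=1$, the matrix determinant lemma gives

$$\det(I+\lambda\tilde K)=1-\frac{1-P_N(\lambda)}{1+3\theta}=Q(\lambda).$$

So the nonzero eigenvalues of $\tilde K$ are the numbers $-1/z$. For $\lambda\in[1,\kappa]$, the nonzero eigenvalues of $\tilde T(\lambda)=I-(I+\lambda\tilde K)^{-1}$ are therefore the numbers $\lambda/(\lambda-z)$. By the Sherman–Morrison formula, for $s,t<N$,

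$$\tilde T_{ts}=T_{ts}-\frac{P_tT_{Ns}}{P_N+3\theta},\qquad\text{hence}\qquad \tilde T_{ts}^2\le2T_{ts}^2+\frac{P_t^2T_{Ns}^2}{2\theta^2}.$$

Using (2.6) and then (2.5), we get for each $t<N$

$$\sum_{j,s}\tilde T_{ts}(\lambda_j)^2v_s\le2\sum_{j,s}T_{ts}(\lambda_j)^2v_s+\frac q2\sum_jP_t(\lambda_j)^2\le2qv_t .$$

The matrix with entries $\tilde T_{ts}\sqrt{v_s/v_t}$ is similar to $\tilde T$. Schur's inequality (Lemma 11(a)) applied to it yields

$$\sum_j\sum_z\frac{\lambda_j^2}{|\lambda_j-z|^2}\le\sum_{t<N}\frac1{v_t}\sum_{j,s}\tilde T_{ts}(\lambda_j)^2v_s\le2qN .$$

The roots do not depend on $H$, so we may maximise over each $\lambda_j$ separately. ∎

The third lemma goes in the opposite direction. If a polynomial is small and nearly constant on $[1,\kappa]$, its roots must come close to that interval, and the requirements at different scales add up.

**Lemma 8.** *Let $\kappa\ge9$ and $\delta\ge40$. Let $Q$ be a real polynomial with $Q(0)=1$ and $\frac12e^{-\delta}\le Q\le e^{-\delta}$ on $[1,\kappa]$. Then*

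$$\int_9^\kappa\frac{d\Lambda}{\sqrt\Lambda\,F_Q(\Lambda)}\le\frac C\delta.\tag{2.7}$$

*Proof.* For a root $z$, put $\rho=1+|z-1|$, and define

$$I_z(\ell)=|\operatorname{Im}z|\int_0^\ell\frac{\sqrt t\,dt}{(t+\rho)^3},\qquad S(\ell)=\frac\delta2+\frac14\sum_zI_z(\ell).$$

We will prove that

$$S(\ell)^2\le C\sqrt\ell\,F_Q(1+4\ell)\,S'(\ell)\qquad\text{for }2\le\ell\le\tfrac{\kappa-1}4.\tag{2.8}$$

Since $\int S'/S^2\le2/\delta$, the substitution $\Lambda=1+4\ell$ then gives (2.7).

*Step 1: change of variable.* Fix $\ell$. The Joukowski map $w\mapsto1-\ell(1-w)^2/w$ is a bijection from $\{0<|w|<1\}$ onto $\mathbb C\setminus[1,1+4\ell]$. It sends $e^{i\vartheta}$ to $\lambda(\vartheta)=1+\ell|1-e^{i\vartheta}|^2$.

The preimage $a$ of $0$ satisfies $\ell(1-a)^2=a$, so $\frac12\le a<1$. Put $\gamma=1/a-a=(1+a)/\sqrt{a\ell}$. Then

$$2/\sqrt\ell\le\gamma\le3/\sqrt\ell,\qquad\gamma\le3/2,\qquad\log(1/a)\le\gamma/2 .$$

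Write $w$ for the preimage of the root $z$. We have

$$|z-1|=\frac{\ell|1-w|^2}{|w|},\qquad|\operatorname{Im}z|=\frac{\ell|\operatorname{Im}w|(1-|w|^2)}{|w|^2},\qquad|\operatorname{Im}w|\le|w||1-w|,\tag{2.9}$$

where the last inequality holds because $\operatorname{Im}w=\operatorname{Im}(w(1-\bar w))$. Also,

$$\lambda(\vartheta)-z=\frac\ell w(1-we^{i\vartheta})(1-we^{-i\vartheta}),\qquad -z=\frac\ell w(1-aw)(1-w/a).\tag{2.10}$$

Since $Q(\lambda)=\prod_z(1-\lambda/z)$, this gives the Fourier series

$$\log Q(\lambda(\vartheta))=-\sum_z\log|(1-aw)(1-w/a)|-2\sum_{k\ge1}\frac{\cos k\vartheta}k\sum_z\operatorname{Re}w^k .$$

The left side is within $\frac12\log2$ of a constant. Averaging against $\cos k\vartheta$ therefore gives

$$\Big|\sum_z\operatorname{Re}w^k\Big|\le\frac{k\log2}\pi\le\frac k4.\tag{2.11}$$

The left side is also at most $-\delta$. Average it against the Poisson kernel at $a$, which replaces $\cos k\vartheta$ by $a^k$. Together with (2.11) for $k=1$, this gives

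$$\sum_zU(w)\ge\delta-\frac\gamma4,\qquad\text{where}\quad U(w)=\log\Big|\frac{1-w/a}{1-aw}\Big|+\gamma\operatorname{Re}w.\tag{2.12}$$

*Step 2: a bound for each root.* We claim that

$$U(w)+\tfrac14I_z(\ell)\le24\gamma|w|^2.\tag{2.13}$$

Suppose first that $|w|<\frac14$. Since $a^{-k}-a^k\le k2^{k-1}\gamma$,

$$U(w)=-\sum_{k\ge2}\frac{a^{-k}-a^k}k\operatorname{Re}w^k\le4\gamma|w|^2 .$$

By (2.9), $\rho\ge\ell/(2|w|)$. As $|\operatorname{Im}z|\le\rho$, we get $I_z(\ell)\le\frac23\ell^{3/2}/\rho^2\le\frac43\gamma|w|^2$. This proves (2.13) in this case.

Suppose now that $|w|\ge\frac14$. The identity $|1-aw|^2-|a-w|^2=(1-a^2)(1-|w|^2)$ and the inequality $\log(1-x)\le-x$ give

$$U(w)\le\frac{3\gamma}2-\frac{(1-a^2)(1-|w|^2)}{2|1-aw|^2}.$$

We have $1-a^2=a\gamma\ge1/\sqrt\ell$. By (2.9),

$$|1-aw|^2\le2(1-a)^2+2|1-w|^2\le\frac{2\rho}\ell,\qquad 1-|w|^2\ge\frac{|\operatorname{Im}z|\sqrt{|w|}}{\sqrt{\ell\rho}}\ge\frac{|\operatorname{Im}z|}{2\sqrt{\ell\rho}} .$$

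Hence $U(w)\le\frac32\gamma-\frac18|\operatorname{Im}z|\rho^{-3/2}$. Extending the integral in $I_z$ to infinity gives $I_z(\ell)\le\frac\pi8|\operatorname{Im}z|\rho^{-3/2}$. The left side of (2.13) is thus at most $\frac32\gamma\le24\gamma|w|^2$, as claimed.

Now sum (2.13) over the roots. Use (2.12), the identity $|w|^2=\operatorname{Re}w^2+2(\operatorname{Im}w)^2$, and (2.11) for $k=2$. Since $(12+\frac14)\gamma\le\delta/2$, we obtain

$$S(\ell)\le48\gamma\sum_z(\operatorname{Im}w)^2\le\frac{144}{\sqrt\ell}\sum_z(\operatorname{Im}w)^2.\tag{2.14}$$

*Step 3: comparison with $F_Q$.* Let $A_z$ be the average over $\vartheta$ of $(\lambda(\vartheta)-1)^2/|\lambda(\vartheta)-z|^2$. Then $\sum_zA_z\le F_Q(1+4\ell)$. By (2.10), $A_z$ is the mean square on the unit circle of

$$\psi(x)=\frac{w(1-x)^2}{(1-wx)(1-\bar wx)} .$$

Parseval's identity and the Cauchy–Schwarz inequality for its Taylor series give

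$$A_z\ge(1-|w|^2)|\psi(\bar w)|^2\ge\frac{|w|^2|1-w|^2}{4(1-|w|^2)} .$$

With (2.9), this yields $|\operatorname{Im}w||1-w|^2\le4A_z|\operatorname{Im}z|/\ell$. The first identity in (2.9) also gives $|w|(\ell+\rho)\le6\ell$. Therefore

$$(\operatorname{Im}w)^4\le2|w|^3\,|\operatorname{Im}w||1-w|^2\le1728\,\ell^{3/2}A_z\,I_z'(\ell).$$

Take square roots, sum over $z$ and apply Cauchy–Schwarz:

$$\Big(\sum_z(\operatorname{Im}w)^2\Big)^2\le6912\,\ell^{3/2}F_Q(1+4\ell)\,S'(\ell).$$

Combined with (2.14), this is (2.8). ∎

## 2.4 Proof of the lower bound

*Proof of Theorem 5.* We first show that a deterministic $N$-step method satisfying (2.3) with $\theta\le e^{-42}$ has

$$N\ge cR\log(1/\theta).\tag{2.15}$$

Since $|P_N|\le\theta$ on $[1,\kappa]$ and $\kappa\ge2$, Lemma 11(b) gives $N\ge c\sqrt\kappa\log(1/\theta)$. Lemma 6 gives

$$d\le qN/\log(1/\theta).\tag{2.16}$$

Let $e_k=\#\{j:4^k\le L_j<4^{k+1}\}$. All sums over $k$ below are restricted to $4^k\le\kappa$. A sum of $j^{-1/2}$ over $e_k$ distinct indices is at most $2\sqrt{e_k}$. Hence

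$$\sqrt\Phi\le2\sqrt2\sum_{k\ge0}\sqrt{2^ke_k}\le2\sqrt2\Big(\sqrt{3d}+\sum_{k\ge2}\sqrt{2^ke_k}\Big).\tag{2.17}$$

If $\kappa<16$, the last sum is empty. Otherwise, the polynomial $Q$ of Lemma 7 satisfies the hypotheses of Lemma 8 with

$$\delta=\log\frac{1+3\theta}{4\theta}\ge\max\Big\{40,\ \frac12\log\frac1\theta\Big\}.$$

The function $F_Q$ is nondecreasing. Restricting (2.7) to the disjoint intervals $[\frac9{16}4^k,4^k]$ therefore gives $\sum_{k\ge2}2^k/F_Q(4^k)\le C/\delta$. By Cauchy–Schwarz and (2.4),

$$\Big(\sum_{k\ge2}\sqrt{2^ke_k}\Big)^2\le\Big(\sum_{k\ge2}e_kF_Q(4^k)\Big)\Big(\sum_{k\ge2}\frac{2^k}{F_Q(4^k)}\Big)\le\frac{CqN}{\log(1/\theta)} .$$

Together with (2.16) and (2.17), this gives $\Phi\le CqN/\log(1/\theta)$, and (2.15) follows.

Now take a method as in the theorem. Run it $J$ times with independent weights, starting each run at the previous output. The result is a $JN$-step linear method that reduces $\mathcal E$ in expectation by a factor $\epsilon^J$. From $y_0=\mathbf 1$, it therefore satisfies $\mathbb E\|y_{JN}\|^2\le d\kappa^2\epsilon^J$.

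Average this inequality over $\lambda$ uniform in $\prod_j[1,L_j]$. Some realisation of the weights then has average error at most $d\kappa^2\epsilon^J$. For this realisation, $v_{JN}$ is a nonnegative polynomial of degree at most $2JN$ in each $\lambda_j$. By Lemma 11(c), applied in each variable, it satisfies (2.3) with

$$\theta^2=d\kappa^2(2JN+1)^{2d}\epsilon^J .$$

For large $J$, (2.15) gives $JN\ge cR\log(1/\theta)$. Divide by $J$ and let $J\to\infty$. ∎

*Proof of the lower bound in Theorem 1.* On non-stochastic instances, the errors are homogeneous in $x_0-x^*$. Theorem 5 thus gives $N^*\ge cR\log(G/\epsilon)$.

If $\sigma>0$, take $H=I$, $n=2$, $\zeta_1=-\zeta_2$ of norm $\sigma$, and $v_0=G$. Lemma 6 holds for every realisation of the weights, so $N^*\ge V(1/\epsilon-1/G)\ge V/(2\epsilon)$. Averaging the two bounds finishes the proof. ∎

# Chapter 3. A Matching Algorithm

## 3.1 Zeroth-order SGD with aggregated momentum

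We use aggregated momentum (Lucas et al. (2018)) together with iterate averaging (Polyak and Juditsky (1992)) and restarts. Yarotsky (2025) also uses weighted buffers with geometrically spaced rates. The new ingredients are the choice of weights and the analysis.

For $0\le k\le\lfloor\log_4\kappa\rfloor$, let $d_k=\#\{j:L_j\ge4^k\alpha\}$. With all sums taken over this range, define

$$W=\sum_k\sqrt{2^kd_k},\qquad r=\Big(4\sqrt\kappa+\frac{552W^2}q\Big)^{-1},\qquad\beta_k=1-2^kr,$$

$$\phi_k=\frac13\Big(\frac{\sqrt{2^kd_k}}W+\frac{2^{-k}}{\sum_l2^{-l}}+\frac{2^k}{\sum_l2^l}\Big).\tag{3.1}$$

Note that $\sum_k\phi_k=1$ and $\frac34\le\beta_k<1$. Buffer $k$ damps the oscillations caused by eigenvalues near $4^k\alpha$, and $\phi_k$ is its share of the total weight.

> **Algorithm 1** One epoch of length $M$
>
> start from $x_0$, with $m_0^k=0$ for all $k$
> **for** $t$ in $0,\dots,M-2$ **do**
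> &emsp; $g_t\leftarrow g(x_t)$
> &emsp; $m_{t+1}^k\leftarrow\beta_km_t^k+g_t$ for all $k$
> &emsp; $x_{t+1}\leftarrow x_t-\frac{r^2}\alpha\sum_k\phi_km_{t+1}^k$
> **end**
> **return** $\bar x=\frac1M\sum_{t<M}x_t$

**Theorem 9.** *On every instance of Definition 1, and for every integer $M\ge1/r$,*

$$\mathbb E\|\nabla f(\bar x)\|^2\le\frac{64}{rM}\|\nabla f(x_0)\|^2+\frac{1700\,V}M.\tag{3.2}$$

## 3.2 Proof of the upper bound

Within an epoch, $K_{ts}$ depends only on $t-s$. Hence $T_{ts}=T_{t-s}$, where $T_t=P_{t-1}-P_t$ for $t\ge1$ and $T_0=0$.

**Lemma 10.** *Let $\lambda\in[1,\kappa]$ with $4^k\le\lambda<4^{k+1}$, and put $\omega=r\sqrt\lambda$. Then*

$$|P_t(\lambda)|\le\sqrt2,\qquad\sum_{t\ge0}P_t(\lambda)^2\le\frac{10}{\phi_k\omega},\qquad\sum_{t\ge1}T_t(\lambda)^2\le\frac{23\,\omega}{\phi_k}.$$

*Proof.* We have $\omega\le\frac14$ and $\omega/2\le1-\beta_k\le\omega$. The sequence $P_t$ is the noise-free scalar iteration

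$$P_0=1,\qquad m_0^l=0,\qquad m_{t+1}^l=\beta_lm_t^l+P_t,\qquad T_t=\omega^2\sum_l\phi_lm_t^l .$$

Define the energy

$$E_t=P_t(P_t+T_t)+\omega^2\sum_l\phi_l\frac{1+\beta_l}2(m_t^l)^2 .$$

For every $l$, we can write $P_t=\frac{1+\beta_l}2(m_{t+1}^l-m_t^l)+\frac{1-\beta_l}2(m_{t+1}^l+m_t^l)$. The first term of $E_t$ changes in one step by $-P_t(T_{t+1}+T_t)$. Substituting gives

$$E_{t+1}-E_t=-\frac{\omega^2}2\sum_l\phi_l(1-\beta_l)(m_{t+1}^l+m_t^l)^2.\tag{3.3}$$

By Jensen's inequality, $T_t^2\le\omega^4\sum_l\phi_l(m_t^l)^2$. Therefore

$$1=E_0\ge E_t\ge\frac{P_t^2}2+\frac{T_t^2}{4\omega^2},$$

so $|P_t|\le\sqrt2$ and $|T_t|\le2\omega$. Put $s_t=m_{t+1}^k+m_t^k$, $D^2=\sum_{t\ge0}s_t^2$ and $A=1/(\phi_k\omega)$. Summing (3.3) gives $\omega D\le2\sqrt A$. In particular $s_t\to0$.

For a finite horizon $J$, let $X^2=\sum_{t<J}P_t^2$ and $Y^2=\sum_{t\le J}T_t^2$. We have

$$T_{t+1}-T_t=\omega^2\sum_l\phi_l\big(P_t-(1-\beta_l)m_t^l\big),$$

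and Young's convolution inequality gives $(1-\beta_l)^2\sum_{t<J}(m_t^l)^2\le X^2$. Summation by parts then yields

$$Y^2=\sum_{t<J}P_t(T_{t+1}-T_t)-P_JT_J\le2\omega^2X^2+3\omega.\tag{3.4}$$

Next, $s_{t+1}-\beta_ks_t=P_{t+1}+P_t$, which we rewrite as

$$2P_t=T_{t+1}+(s_{t+1}-s_t)+(1-\beta_k)s_t.$$

Multiply by $P_t$ and sum by parts, using $P_0=s_0=1$:

$$2X^2=\frac{1-P_J^2+Y^2}2+\sum_{t=1}^JT_ts_t+P_Js_J-1+(1-\beta_k)\sum_{t<J}P_ts_t .$$

For large $J$ we have $P_Js_J\le\frac18$. By (3.4), $Y^2/2\le X^2/16+\frac38$. Consequently

$$\frac{31}{16}X^2\le YD+\omega XD\le(1+\sqrt2)\,\omega DX+\sqrt{3\omega}\,D\le2(1+\sqrt2)\sqrt A\,X+2\sqrt3\,A,$$

where the last step uses $1/\omega\le A$. This implies $X^2\le10A$, and then (3.4) gives $Y^2\le23\omega/\phi_k$. Let $J\to\infty$. ∎

*Proof of Theorem 9.* Put $\tau_j=\sum_tT_t(\lambda_j)^2$. At most $d_k$ eigenvalues lie in $[4^k,4^{k+1})$. By (3.1),

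$$\phi_k\ge\max\Big\{\frac{\sqrt{2^kd_k}}{3W},\ \frac{2^{-k}}6,\ \frac{2^k}{6\sqrt\kappa}\Big\}.$$

These three bounds and Lemma 10 give, respectively,

$$\sum_j\tau_j\le138\,rW^2\le\frac q4,\qquad\sum_tP_t(\lambda_j)^2\le\frac{60}r,\qquad\tau_j\le276\,r\sqrt\kappa\le69 .$$

Let $\bar v=\frac1M\sum_{t<M}v_t$. By Lemma 2, $\mathbb E\xi_{s,j}^2\le2(v_s+\sigma^2)/q+\sigma_j^2$. Summing (2.2) over $t$ and $j$ gives

$$\bar v\le\frac{60v_0}{rM}+\frac{\bar v+\sigma^2}2+69\sigma^2,\qquad\text{so}\qquad\bar v\le\frac{120v_0}{rM}+139\sigma^2 .$$

In the $j$-th coordinate of $\nabla f(\bar x)$, the coefficient of $\xi_{s,j}$ is $-(1-P_{M-1-s}(\lambda_j))/M$. Its square is at most $6/M^2$. Hence

$$\mathbb E\|\nabla f(\bar x)\|^2\le\frac{60v_0}{rM}+\frac6M\Big(\frac{2d\,\bar v}q+V\Big).$$

Finally, $d\le W^2$ implies $d/(qM)\le1/552$, and we also have $d\sigma^2/q\le V$. Inserting the bound on $\bar v$ gives (3.2). ∎

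*Proof of the upper bound in Theorem 1.* Run epochs $e=1,\dots,\lceil\log_2(G/\epsilon)\rceil$, each starting from the previous output, with lengths

$$M_e=\big\lceil256/r+3400\cdot2^eV/G\big\rceil .$$

This is a linear method. By (3.2) and induction, the expected squared gradient norm after epoch $e$ is at most $2^{-e}G$. The total number of steps is at most $C(r^{-1}\log(G/\epsilon)+V/\epsilon)$.

It remains to check that $1/r\le CR$. Since $\sqrt{d_k}\le\sum_{j\le d_k}j^{-1/2}$,

$$W\le\sum_j\frac1{\sqrt j}\sum_{k:\,4^k\le L_j}2^{k/2}\le(2+\sqrt2)\sqrt\Phi.\qquad∎$$

## 3.3 Discussion

**The size of $\Phi$.** We have

$$\sum_j\sqrt{L_j/\alpha}\ \le\ \Phi\ \le\ (1+\log d)\sum_j\sqrt{L_j/\alpha}.$$

For the left inequality, expand the square and use $\sum_{i\le j}L_i^{1/4}/\sqrt i\ge\sqrt j\,L_j^{1/4}$. The right inequality is Cauchy–Schwarz. The table gives orders of magnitude for fixed $\nu$ and shows that both ends are attained.

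| $L_j/\alpha$ | $\sum_jL_j/\alpha$ (plain method) | $\sum_j\sqrt{L_j/\alpha}$ | $\Phi$ (best linear method) |
|---|---|---|---|
| $\kappa$ | $d\kappa$ | $d\sqrt\kappa$ | $d\sqrt\kappa$ |
| $(d/j)^\nu$, $1<\nu<2$ | $d^\nu$ | $d$ | $d$ |
| $(d/j)^2$ | $d^2$ | $d\log d$ | $d\log^2d$ |
| $(d/j)^\nu$, $\nu>2$ | $d^\nu$ | $d^{\nu/2}$ | $d^{\nu/2}$ |

**The value of a gradient.** Let $\sigma=0$ and $b=p=1$. The best linear method uses $\Theta(\Phi\log\frac G\epsilon)$ function values. With exact gradients, the best linear method uses $\Theta(\sqrt\kappa\log\frac G\epsilon)$ steps. The worst-case analogue of the ratio measured in Section 4.5.3 of the thesis is therefore of order

$$\frac\Phi{\sqrt\kappa}=\Big(\sum_j\frac{(L_j/L_1)^{1/4}}{\sqrt j}\Big)^2\in[1,4d].$$

It is of order $d$ in the first row of the table and of order $1$ in the last. It is also the population size beyond which more directions save only a constant factor in steps.

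**The limit of population averaging.** Remark 9 of the thesis states an error bound that tends to zero as $p\to\infty$ for a fixed number of steps. Lemma 6 excludes this when $\sigma>0$, since $V\ge\sigma^2/b$. Equation (2.18) there divides the variance due to the index by $p$, although all $p$ directions share that index. The statistical term improves linearly in $p$ only up to $p$ of order $d$.

# Conclusion and future work

For quadratics with a common Hessian and prescribed eigenvalue bounds, we found the mean-square complexity of linear methods up to absolute constants, which we did not optimise. Unlimited memory, time variation and random weights improve on restarted aggregated momentum by at most a constant factor.

The lower bound also applies to every larger class of objectives that contains these quadratics. The upper bound is proved only for quadratics, and it requires knowledge of $\alpha$ and the $L_j$. We do not know whether $\Phi$ can be attained when the Hessian varies with $x$, or whether the weights $\phi_k$ can be learned during the run.

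# Appendix A. Useful lemmas

**Lemma 11.**

(a) (Schur) *The squared moduli of the eigenvalues of a square matrix sum to at most its squared Frobenius norm.*

(b) (Chebyshev) *If $P$ has degree at most $N$ and $P(0)=1$, then $\max_{[1,\kappa]}|P|\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^N$.*

(c) (Nikolskii) *If $P$ has degree at most $N$, then the maximum of $|P|$ on an interval is at most $(N+1)^2$ times the average of $|P|$ on that interval.*

These facts are classical. For (c), expand $P$ in Legendre polynomials. They are bounded by $1$, and the $k$-th coefficient is at most $2k+1$ times the average of $|P|$ in absolute value.

# Appendix B. A rate stated for a single momentum buffer

Theorem 3 of Yue et al. (2023) concerns Nesterov momentum with one direction per step and parameters

$$\eta=(14400\operatorname{tr}H^{1/2})^{-2},\qquad\beta=1-\sqrt{\eta\alpha}.$$

It asserts that, for sufficiently small smoothing and oracle error, the expected suboptimality at the query points decays like $(1-c\sqrt\alpha/\operatorname{tr}H^{1/2})^t$. For $L_j=\alpha(d/j)^2$ this is faster than the rate in Theorem 5. The following example shows that the assertion does not hold in general.

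**Proposition 12.** *Let $H=\operatorname{diag}(1,1,1,\alpha)$ with $\alpha>0$ sufficiently small. Let $\sigma=0$, $q=1$ and $x_0\ne x^*$. Then the query points of this method, started with zero momentum, satisfy $\sum_tv_t=\infty$.*

*Proof.* For the eigenvalue $1$, the noise response has generating function

$$\sum_tT_tz^{-t}=\frac{\eta((1+\beta)z-\beta)}{z^2-(1+\beta)(1-\eta)z+\beta(1-\eta)} .$$

For a stable function $(b_1z+b_0)/(z^2+a_1z+a_0)$, the standard formula for the sum of squared coefficients is

$$\frac{(b_1^2+b_0^2)(1+a_0)-2b_1b_0a_1}{(1-a_0)((1+a_0)^2-a_1^2)}.$$

In our case it gives

$$\tau=\sum_tT_t^2=\frac{\eta\,[1+\beta+\eta\beta(1+2\beta)]}{(1-\beta+\eta\beta)\,[2+2\beta-\eta(1+2\beta)]}\ge\frac\eta{2(1-\beta+\eta\beta)} .$$

As $\alpha\to0$, the step $\eta$ tends to a positive constant and $\beta\to1$. So $3\tau>1$ for small $\alpha$. Summing (2.2) over time gives $\sum_tv_t\ge v_0+3\tau\sum_tv_t$, which is impossible if the sum is finite. ∎

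By Remark 4, forward differences give errors at least as large at every step, for every smoothing parameter.
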